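\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Null controllability of the heat equation\\ by one asynchronous impulse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A localized impulse acting at a single instant does not make the heat equation null controllable. For this reason, minimal time impulse control problems are posed with a ball as the target. We show that the obstruction comes from exact synchronization. Let each point $x$ of the control region still be hit only once, but at its own instant $\theta(x)$. We give an explicit $C^\infty$ function $W$ with the following property. For every bounded Borel function $\theta$ and all $a$ outside a set of Hausdorff dimension zero, the timing $\theta+aW$, if positive, makes the Dirichlet heat equation null controllable, in every bounded $C^2$ domain and from every region of positive measure. If $\theta$ is constant or real analytic, every $a\neq0$ works. For a nonzero state, a positive starting time and a control region that is not dense, the least duration to which such a timing can be compressed, with an impulse of norm at most $M$, has the exact order $1/\ln M$ as $M\to\infty$. In the opposite direction, for control regions compactly contained in the domain, null controllability fails for a Baire generic smooth timing without critical points.
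\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classifications.} 93B05, 93C27, 49J20, 35K05, 32U20

\medskip
\noindent\textbf{Keywords.} impulse control, null controllability, minimal time, pluripolar set, nodal set

\section{Introduction}

With controls distributed in time, the heat equation can be brought exactly to rest from any open subregion (see \cite{FI} and \cite{LR}), and the corresponding minimal time problem has the origin as its target (see, for instance, \cite{AEWZ} and \cite{PWZ}). With finitely many localized impulses this is impossible in general (see \cite{QW}). Accordingly, the minimal time impulse control problems of Duan, Wang and Zhang \cite{DWZ} and of Xin and Yan \cite{XY} have a ball as the target. In these works an impulse reaches all points of the control region simultaneously, and \cite{DWZ} studies how the problem depends on that common instant. Here we let the instant depend on the point, as it does when the impulse is delivered by a front crossing the region.

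In what follows, $\Omega\subseteq\R^d$ ($d\geq1$) is a bounded domain of class $C^2$, and $\omega\subseteq\Omega$ is a Borel set of positive measure, with characteristic function $\chi_\omega$. We write $e^{t\Delta}$ for the Dirichlet heat semigroup, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$, and $|E|$ for the Lebesgue measure of $E$.

A \emph{timing} is a Borel function $\theta:\omega\to[0,+\infty)$. Given $y_0,u\in L^2(\Omega)$, consider
\begin{equation}\label{eq}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y=\chi_\omega(x)u(x)\,\delta\big(t-\theta(x)\big)&\mbox{in}&\Omega\times (0,+\infty),\\
y=0&\mbox{on}&\partial\Omega\times (0,+\infty),\\
y(0^-)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Thus each point $x\in\omega$ receives one impulse, of size $u(x)$, at the instant $\theta(x)$. The timing is fixed in advance, and only $u$ may depend on $y_0$. The solution $y^\theta(t;y_0,u)\in L^2(\Omega)$ is defined by requiring that, for all $f\in L^2(\Omega)$,
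\begin{equation}\label{sol}
\langle y^\theta(t;y_0,u),f\rangle=\langle y_0,e^{t\Delta}f\rangle
+\int_{\omega\cap\{\theta\leq t\}}u(x)\,\big(e^{(t-\theta(x))\Delta}f\big)(x)\,dx.
\end{equation}
This makes sense because the Dirichlet heat kernel lies below the Gaussian kernel, so that the Hardy--Littlewood maximal theorem gives
\begin{equation}\label{max}
\big\|\sup_{s\geq0}|e^{s\Delta}f|\,\big\|\leq C\|f\|.
\end{equation}

If $\theta$ is a constant $\tau>0$, then (\ref{eq}) is the system of \cite{DWZ}. In that case $y^\theta(T;y_0,u)=0$ for some $T\geq\tau$ means that $e^{\tau\Delta}y_0=-\chi_\omega u$. If $|\Omega\setminus\omega|>0$, analyticity then forces $y_0=0$.

To pose a minimal time problem, we fix a starting time $\tau$ and a Borel function $\sigma$ with $0<\sigma<1$ on $\omega$, and fit $\sigma$ into the interval $(\tau,T)$. With $\mathcal U_M\triangleq\{u\in L^2(\Omega):\|u\|\leq M\}$, the problem reads
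\begin{equation*}
(TP)^{\tau,\sigma}_M:\quad t^*(M)\triangleq\inf\big\{T>\tau:\ y^{\tau+(T-\tau)\sigma}(T;y_0,u)=0\ \mbox{for some}\ u\in\mathcal U_M\big\}.
\end{equation*}
A control which realizes the infimum is called optimal. We ask three questions.
\begin{description}
\item[$(i)$] How common are the timings for which one impulse steers every state exactly to zero?
\item[$(ii)$] How fast can this be done with an impulse of norm at most $M$?
\item[$(iii)$] Does the property survive small perturbations of the timing?
\end{description}

The answer to $(i)$ involves the function
\begin{equation}\label{W}
W(x)\triangleq\frac12+\sum_{j\geq1}\frac{\cos(N_jx_1)}{N_{j+1}},\qquad N_j\triangleq2^{j!},\quad x\in\R^d.
\end{equation}
Since $N_{j+1}=N_j^{j+1}$, we have $W\in C^\infty(\R^d)$ and $0<W<1$.

\begin{Theorem}\label{T1}
Let $\sigma_0:\R^d\to\R$ be a bounded Borel function and set $\sigma_a\triangleq\sigma_0+aW$. There is a set $Z\subseteq\R$ of Hausdorff dimension zero, depending only on $\sigma_0$, with the following property. Let $a\notin Z$ and $L>0$, and suppose that $0<\sigma_a<L$ on $\omega$. Then there is $C>0$ such that, for all $\tau\geq0$, $\ve\in(0,1]$ and $y_0\in L^2(\Omega)$, some $u\in L^\infty(\Omega)$ satisfies
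\begin{equation*}
y^{\tau+\ve\sigma_a}(\tau+\ve L;y_0,u)=0\quad\mbox{and}\quad\|u\|_{L^\infty(\Omega)}\leq e^{C/\ve}\|y_0\|.
\end{equation*}
If $\sigma_0$ is real analytic, in particular if it is constant, one can take $Z=\{0\}$.
\end{Theorem}

\begin{Theorem}\label{T2}
Let $\sigma=\sigma_a$ be as in Theorem~\ref{T1} with $L=1$ (for instance, $\sigma=W$). Suppose that $\tau>0$, $y_0\neq0$ and $\Omega\setminus\overline\omega\neq\emptyset$. Then there are $c,C>0$ such that, for all large $M$, the problem $(TP)^{\tau,\sigma}_M$ has an optimal control and
\begin{equation*}
\frac{c}{\ln M}\leq t^*(M)-\tau\leq\frac{C}{\ln M}.
\end{equation*}
\end{Theorem}

For $T>0$ and $k\in\{1,2,\dots,\infty\}$, let $\mathcal S^k$ be the set of $\theta\in C^k(\R^d)$ such that $0<\theta<T$ and $\nabla\theta\neq0$ on $\overline\omega$. It is open in the Fr\'echet space $C^k(\R^d)$. We call its elements \emph{sweeps}, since the control then acts on the moving hypersurface $\{\theta=t\}$.

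\begin{Theorem}\label{T3}
Suppose that $\overline\omega\subseteq\Omega$. Let $T>0$, $1\leq k\leq\infty$ and $y_0\neq0$.
\begin{description}
\item[$(a)$] The sweeps for which $\inf_{u\in L^2(\Omega)}\|y^\theta(T;y_0,u)\|>0$ are dense in $\mathcal S^k$.
\item[$(b)$] The sweeps for which no $u\in L^2(\Omega)$ gives $y^\theta(T;y_0,u)=0$ form a dense $G_\delta$ subset of $\mathcal S^k$.
\end{description}
\end{Theorem}

\begin{Remark}
With $\tau=0$ and $\ve=1$, Theorem~\ref{T1} says that the positive bounded timings which are not null controllable meet every line parallel to $W$ in a set of dimension zero. So almost every smooth timing, in the sense of prevalence \cite{HSY}, is null controllable. By Theorem~\ref{T3}, the exceptional sweeps are nevertheless generic, just as Liouville numbers are. In particular, $Z$ cannot always be taken countable (see Remark~\ref{R1}).
\end{Remark}

Let us compare these results with earlier work. The cost of reaching a ball with one synchronous impulse was estimated in \cite{PWX}. Burq and Moyano \cite{BM} reach zero with infinitely many impulses at each point. Null controllability is also known from space-time sets of positive measure \cite{AEWZ}, and from cylinders over sets of dimension larger than $d-1$ \cite{GLMO}, with logarithmic refinements of this threshold \cite{Xie}. Special sets of lower dimension are treated in \cite{GLMO}, and fixed hypersurfaces carrying two controls in \cite{GL}. These results do not apply to the graph of a sweep, which has measure zero, meets each line $\{x\}\times\R$ at most once, and has sections of dimension $d-1$.

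The closest works we know are those of Castro and Zuazua \cite{CZ}, on approximate controllability from moving manifolds, and of Khapalov \cite{K1,K2}, on specially designed paths of point sensors and actuators. In Theorem~\ref{T1}, by contrast, the control is exact, the timing to be perturbed is arbitrary, and the perturbation is explicit and independent of $\Omega$ and $\omega$. The contrast between measure and category recalls Dolecki's theorem \cite{Dol} on a fixed point sensor in an interval. Solutions of parabolic equations with prescribed geometric features were constructed in the whole space in \cite{EGP} by Runge approximation. For Theorem~\ref{T3} we must prescribe a nodal set while keeping the Dirichlet condition, and we use a WKB construction instead.

The heart of Theorem~\ref{T1} is the fact that the graph of $\sigma_a$ is not pluripolar in $\C^{d+1}$ (Proposition~\ref{P1}). A smooth curve which is not pluripolar was first constructed by Diederich and Forn\ae ss \cite{DF}. Our proof uses Demailly's approximation by Bergman kernels \cite{Dem} and a counting argument in the spirit of Kaufman's projection theorem \cite{Kau}. The passage to controllability relies on propagation of smallness for analytic functions, as in \cite{AEWZ} and \cite{GLMO}, and on the observation estimate at one time from \cite{PWZ}.

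We do not know whether the optimal control in Theorem~\ref{T2} is unique, or whether every nonconstant affine timing is null controllable.

Sections~\ref{s2}, \ref{s3} and \ref{s4} contain the proofs of Theorems~\ref{T1}, \ref{T2} and \ref{T3}, in this order.

\section{Proof of Theorem~\ref{T1}}\label{s2}

Set $m\triangleq d+1$ and regard $\R^m$ as a subset of $\C^m$. We abbreviate plurisubharmonic to psh. A set $E\subseteq\C^m$ is \emph{pluripolar} if $E\subseteq\{v=-\infty\}$ for some psh function $v\not\equiv-\infty$ on $\C^m$. For a bounded domain $D\subseteq\C^m$ and a Borel set $E\subseteq D$, the Bedford--Taylor capacity is
\[
\Capa(E,D)\triangleq\sup\Big\{\int_E(dd^cv)^m:\ v\ \mbox{psh on}\ D,\ -1\leq v\leq0\Big\}.
\]
We use the following classical facts (see \cite{BT}, \cite{GZ} and \cite{Kl}).
\begin{description}
\item[(P1)] Pluripolarity is a local property, preserved by countable unions and by local biholomorphisms. In its definition one may require that $v(z)\leq\ln(1+|z|)$.
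\item[(P2)] $\Capa(E,D)$ is increasing and countably subadditive in $E$, decreasing in $D$, and biholomorphically invariant. If $D$ is a ball, every Borel set $E\Subset D$ with $\Capa(E,D)=0$ is pluripolar.
\item[(P3)] For each compact $K\subseteq D$ there is $C$ such that $\Capa(K\cap\{v\leq-\lambda\},D)\leq C/\lambda$ for all $\lambda>0$ and all psh $v\leq0$ on $D$ with $\max_Kv\geq-2$.
\end{description}
Property (P3) is the Chern--Levine--Nirenberg inequality, combined with the boundedness of this family of functions in $L^1_{loc}(D)$.

We say that a Borel function $\sigma:\R^d\to\R$ has property (NP) if
\[
\big|\{x\in\R^d:(x,\sigma(x))\in E\}\big|=0\quad\mbox{for every pluripolar}\ E\subseteq\C^m.
\]
We first prove that $\sigma_a$ has this property for most $a$. The starting point is to replace pluripolar sets by sets of finite complexity. Given a compact box $R\subseteq\R^m$, we call $S$ \emph{$n$-thin} if $S=\{z\in R:P(z)\leq0\}$ for a real polynomial $P$ of degree at most $8n$, and $|S|\leq e^{-n^{1/3}}$.

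\begin{Lemma}\label{L1}
Let $E$ be pluripolar. There are $n$-thin sets $S_n$, indexed by the large powers $n$ of $2$, such that every point of $E\cap R$ belongs to infinitely many $S_n$.
\end{Lemma}

\begin{proof}
Take $v$ as in (P1), and let $\mathcal H_n$ be the Hilbert space of entire functions with
\[
\|F\|_{\mathcal H_n}^2\triangleq\int_{\C^m}|F|^2e^{-2nv}(1+|z|^2)^{-m-2}<+\infty.
\]
Since $v\leq\ln(1+|z|)$, its elements are polynomials of degree at most $n+1$. Fix an orthonormal basis $\mathcal B_n$ and set
\[
K_n(z)\triangleq\sum_{F\in\mathcal B_n}|F(z)|^2=\max_{\|F\|_{\mathcal H_n}\leq1}|F(z)|^2,
\]
\[
S_n\triangleq\big\{z\in R:K_{2n}(z)\leq e^{-\sqrt n}K_n(z)^2\big\}.
\]
On $\R^m$, the function $K_{2n}-e^{-\sqrt n}K_n^2$ is a real polynomial of degree at most $8n$. Let $U\subseteq\C^m$ be the $1$-neighborhood of $R$. Constants below do not depend on $n$.

\medskip
Step 1. We show that every $\zeta\in E\cap R$ lies in $S_n$ for infinitely many powers $n$ of $2$.

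For each $r>0$, the mean value inequality gives $K_n(\zeta)\leq C_r\exp(2n\sup_{|z-\zeta|<r}v)$. As $v$ is upper semicontinuous and $v(\zeta)=-\infty$, we get $n^{-1}\ln K_n(\zeta)\to-\infty$. If $\zeta\notin S_n$ for all large powers of $2$, then along these powers we would eventually have $K_n(\zeta)>0$ and
\[
\frac{\ln K_{2n}(\zeta)}{2n}\geq\frac{\ln K_n(\zeta)}{n}-\frac1{2\sqrt n}.
\]
The last terms are summable over the powers of $2$, which is a contradiction.

\medskip
Step 2. Following \cite{Dem}, we show that
\begin{equation}\label{OT}
K_n\geq c\,e^{2nv}\quad\mbox{on}\ U.
\end{equation}

Let $\zeta\in U$ with $v(\zeta)>-\infty$. The Ohsawa--Takegoshi theorem \cite{OT} gives a holomorphic function $F_0$ on the unit ball about $\zeta$ with $F_0(\zeta)=1$ and $\int|F_0|^2e^{-2nv}\leq Ce^{-2nv(\zeta)}$. Let $\chi$ be a standard cut-off function, supported in this ball and equal to $1$ for $|z-\zeta|\leq1/2$. Apply H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} with the psh weight $\phi=2nv+2m\ln|z-\zeta|$. It gives a solution of $\bar\partial F_1=F_0\bar\partial\chi$ on $\C^m$ with
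\[
\int|F_1|^2e^{-\phi}(1+|z|^2)^{-2}\leq\int|F_0\bar\partial\chi|^2e^{-\phi}\leq Ce^{-2nv(\zeta)}.
\]
Near $\zeta$, the function $F_1$ is holomorphic and $e^{-\phi}$ is not integrable, so $F_1(\zeta)=0$. Hence $F=\chi F_0-F_1$ is entire, $F(\zeta)=1$ and $\|F\|^2_{\mathcal H_n}\leq Ce^{-2nv(\zeta)}$. This proves (\ref{OT}).

\medskip
Step 3. We estimate $|S_n|$.

Let $\widetilde S\triangleq\{z\in U:K_{2n}\leq36e^{-\sqrt n}K_n^2\}$. By (\ref{OT}) for $2n$, we have $K_ne^{-2nv}\geq ce^{\sqrt n/2}$ almost everywhere on $\widetilde S$. Also $\int_UK_ne^{-2nv}\leq C\dim\mathcal H_n\leq Cn^m$. So the volume of $\widetilde S$ in $\C^m$ is at most $Cn^me^{-\sqrt n/2}$.

To return to $\R^m$, set $H\triangleq e^{\sqrt n/(4m)}$. Let $Y$ be the set of $z\in R$ at which $|\partial_jF_*|>H|F_*|$ for some $j\leq m$ and some $F_*=\partial^\alpha F$ with $F\in\mathcal B_n\cup\mathcal B_{2n}$. There are at most $Cn^{2m}$ such nonzero polynomials $F_*$, each of degree at most $3n$. On a line parallel to the $j$-th axis, the inequality can hold only within distance $3n/H$ of one of the at most $3n$ complex roots of $F_*$. (It never holds if $F_*$ vanishes on the whole line.) Hence $|Y|\leq Cn^{2m+2}/H$.

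For $z\in R\setminus Y$ and $F\in\mathcal B_n\cup\mathcal B_{2n}$, we have $|\partial^\alpha F(z)|\leq H^{|\alpha|}|F(z)|$ for all $\alpha$. By Taylor's formula,
\[
|F(z+i\xi)-F(z)|\leq\tfrac12|F(z)|\quad\mbox{if}\ \xi\in\R^m\ \mbox{and}\ \textstyle\sum_j|\xi_j|\leq1/(3H).
\]
So $z+i\xi\in\widetilde S$ for all these $\xi$ when $z\in S_n\setminus Y$. Therefore
\[
|S_n|\leq Cn^{2m+2}H^{-1}+CH^mn^me^{-\sqrt n/2}\leq e^{-n^{1/3}}
\]
for large $n$, and the lemma follows.
\end{proof}

Next, let $Q\subseteq\R^d$ be a closed cube, with sides parallel to the axes and of length at most $1$, on which $\sin x_1\neq0$. Write $x=(x_1,x')$ and $\widehat x\triangleq(\cos x_1,x')$; the variable $x'$ is absent if $d=1$. The image $\widehat Q$ of $Q$ is a box, and we take $R=\widehat Q\times[-A,A]$ for some $A>0$.

\begin{Lemma}\label{L2}
The following holds for all large $n$. If $S,S'\subseteq R$ are $n$-thin and $|b|\geq e^{-n^{1/4}}$, then the set
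\[
G\triangleq\big\{x\in Q:\ (\widehat x,t)\in S\ \mbox{and}\ (\widehat x,t+bW(x))\in S'\ \mbox{for some}\ t\big\}
\]
satisfies $|G|\leq n^{-3}$.
\end{Lemma}

\begin{proof}
Let $j$ be the least integer with $N_{j-1}\geq n$, so that $j\to\infty$ with $n$. From $N_{j-2}<n$ we get $j\leq2+\log_2n$ and
\begin{equation}\label{Nj}
N_{j+1}\leq n^{j^3}\leq e^{C\ln^4n}.
\end{equation}
Write $W(x)=q(\cos x_1)+w(x_1)$, where $w$ collects the terms of (\ref{W}) with index at least $j$. Then $q$ is a polynomial of degree $N_{j-1}$, and $w$ has the period $h\triangleq2\pi/N_j$. Define the compact set
\[
\Sigma\triangleq\big\{(x,c)\in Q\times\R:\ (\widehat x,t)\in S,\ (\widehat x,t+bq(\cos x_1)+bc)\in S'\ \mbox{for some}\ t\big\}.
\]
Then $x\in G$ if and only if $(x,w(x_1))\in\Sigma$.

\medskip
Step 1. We bound the measure and the complexity of $\Sigma$.

The sections $S_{\widehat x}$ and $S'_{\widehat x}$ in the variable $t$ are unions of at most $9n$ intervals. So their difference set has measure at most $9n(|S_{\widehat x}|+|S'_{\widehat x}|)$. Integration over $Q$ gives
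\begin{equation}\label{Sig}
|\Sigma|\leq Cn|b|^{-1}(|S|+|S'|)\leq Cn\,e^{n^{1/4}-n^{1/3}}.
\end{equation}
For fixed $(x',c)$, the two conditions defining $\Sigma$ amount to eight weak polynomial inequalities in $(\cos x_1,t)$, each of degree at most $8N_{j-1}^2$. By Milnor's theorem \cite{Mil}, a plane set defined by weak polynomial inequalities whose degrees add up to $\delta$ has at most $(\delta+1)(\delta+2)/2$ components. Hence the section $\Sigma_{x',c}$ in the variable $x_1$ is a union of at most $CN_{j-1}^4$ intervals.

\medskip
Step 2. We use the periodicity of $w$.

For $s\in[0,h)$ and $l\in\mathbb Z$, the point $(s+lh,x')$ lies in $G$ exactly when $s+lh\in\Sigma_{x',w(s)}$. By Step 1, this happens for at most $CN_{j-1}^4+|\Sigma_{x',w(s)}|/h$ values of $l$. Let $g(c)\triangleq|\{x:(x,c)\in\Sigma\}|$, so that $0\leq g\leq1$ and $\int g=|\Sigma|$. Integrating in $s$ and $x'$, we obtain
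\begin{equation}\label{G}
|G|\leq CN_{j-1}^4h+\frac1h\int_0^hg(w(s))\,ds.
\end{equation}
Since $\sum_{l>j}N_l/N_{l+1}\leq1/(2N_{j+1})$, we have $|w'(s)|\geq1/(2N_{j+1})$ wherever $|\sin(N_js)|\geq1/N_j$. This condition defines two subintervals of $[0,h]$, whose complement has measure at most $Ch/N_j$. Changing variables on each of them, we bound the last term of (\ref{G}) by $C/N_j+N_jN_{j+1}|\Sigma|$. With (\ref{Nj}), (\ref{Sig}) and $N_j=N_{j-1}^j$, this gives, for large $n$,
\[
|G|\leq Cn^{4-j}+Cn\exp\big(C\ln^4n+n^{1/4}-n^{1/3}\big)\leq n^{-3}.\qedhere
\]
\end{proof}

\begin{Proposition}\label{P1}
Let $\sigma_0:\R^d\to\R$ be bounded and Borel. The set of $a\in\R$ for which $\sigma_a$ fails to have property {\rm(NP)} has Hausdorff dimension zero. If $\sigma_0$ is real analytic, then $\sigma_a$ has {\rm(NP)} for every $a\neq0$.
\end{Proposition}

\begin{proof}
Countably many cubes $Q$ as above cover almost all of $\R^d$. So it suffices to consider $x$ in one such cube and $|a|\leq k$ for one integer $k$. Take $A=k+\sup|\sigma_0|$ and set
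\[
G(a,S)\triangleq\{x\in Q:(\widehat x,\sigma_a(x))\in S\}.
\]
Let $Z_n$ be the set of $a\in[-k,k]$ such that $|G(a,S)|\geq1/n$ for some $n$-thin set $S$.

Let $n$ be large. If $|a-a'|\geq e^{-n^{1/4}}$ and $S,S'$ are $n$-thin, then Lemma~\ref{L2} with $b=a'-a$ gives
\[
|G(a,S)\cap G(a',S')|\leq n^{-3}.
\]
Suppose that $Z_n$ contained $2n$ points at mutual distances at least $e^{-n^{1/4}}$. The union of the corresponding subsets of $Q$ would have measure at least $2-2n^2n^{-3}>1\geq|Q|$, which is impossible. Hence $Z_n$ is covered by $2n$ intervals of length $2e^{-n^{1/4}}$. Since $\sum_nne^{-sn^{1/4}}<+\infty$ for every $s>0$, the set $\limsup_nZ_n$ has Hausdorff dimension zero.

Let $a\in[-k,k]$ lie outside this set, and let $E$ be pluripolar. By (P1), the set $\{(\widehat x,t):x\in Q,\ (x,t)\in E\}$ is pluripolar. Let $S_n$ be the sets which Lemma~\ref{L1} associates with it. Every $x\in Q$ with $(x,\sigma_a(x))\in E$ lies in infinitely many of the sets $G(a,S_n)$, and $|G(a,S_n)|<1/n$ for large $n$. As $n$ runs over powers of $2$, the Borel--Cantelli lemma shows that these $x$ form a null set. This proves the first claim.

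Applied to $\sigma_0=0$, it gives $a_0\neq0$ such that $a_0W$ has (NP). If $\sigma_0$ is real analytic and $a\neq0$, the map $(x,t)\mapsto(x,\sigma_0(x)+at/a_0)$ is biholomorphic near each point of $\R^m$. It carries the graph of $a_0W$ onto that of $\sigma_a$, so the second claim follows from (P1).
\end{proof}

We now bring in the heat equation. Fix $L>0$ and a density point $x_0\in\Omega$ of $\omega$.

\begin{Lemma}\label{L3}
There are a closed ball $B\subseteq\Omega$ and an open ball $\mathbb B\subseteq\C^d$ containing it, both centered at $x_0$, and a constant $C$, such that the following holds for all nonzero $g\in L^2(\Omega)$ and all $t\in(0,L]$. The function $(x,z)\mapsto(e^{z\Delta}g)(x)$ extends holomorphically to $\mathbb B\times\{\re z>0\}$, and
\begin{align}
\sup_{\mathbb B}|e^{z\Delta}g|&\leq e^{C/t}\|g\|\quad\mbox{if}\ \re z=t,\label{up}\\
\max_B|e^{t\Delta}g|&\geq e^{-C/t}\,\|e^{t\Delta}g\|\,\big(\|e^{t\Delta}g\|/\|g\|\big)^C.\label{low}
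\end{align}
\end{Lemma}

\begin{proof}
Let $g$ be a finite sum of eigenfunctions. The function $\cosh(r\sqrt{-\Delta})e^{z\Delta}g$ is harmonic in $(x,r)\in\Omega\times(-1,1)$, with $L^2$ norm at most $\sqrt2\,e^{1/(4\re z)}\|g\|$. A harmonic function in a real ball extends holomorphically to a smaller complex ball, where it is bounded by a constant times its $L^2$ norm. Setting $r=0$ and passing to the limit in $g$, we obtain the extension and (\ref{up}).

By \cite{PWZ} (see also \cite[Theorem 2.1$(i)$]{PWX}), there are $C>0$ and $\beta\in(0,1)$ such that
\[
\|e^{t\Delta}g\|\leq e^{C(1+1/t)}\|g\|^\beta\|e^{t\Delta}g\|_{L^2(B)}^{1-\beta}\quad\mbox{for all}\ t>0.
\]
This gives (\ref{low}).
\end{proof}

Fix a ball $D\subseteq\C^m$ containing the closure of $D_1\triangleq\mathbb B\times\{s\in\C:|s|<2\}$. The next estimate is uniform in both the solution and the time scale.

\begin{Proposition}\label{P2}
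There are $C$ and $\ell_*$ such that, for all $\ell\geq\ell_*$, $T\in(0,L]$ and nonzero $f\in L^2(\Omega)$, the set
\[
E\triangleq\big\{(x,s)\in B\times(0,1):\ |(e^{Ts\Delta}f)(x)|\leq e^{-\ell/T}\|e^{T\Delta}f\|\big\}
\]
satisfies $\Capa(E,D)\leq C/\ln\ell$.
\end{Proposition}

\begin{proof}
Normalize $f$ so that $\|e^{T\Delta}f\|=e^{\ell/T}$. Set $\varphi(\cdot,s)\triangleq e^{Ts\Delta}f$ and $\Lambda(s)\triangleq T\ln\|\varphi(\cdot,s)\|$. Then $|\varphi|\leq1$ on $E$ and $\Lambda(1)=\ell$. By the spectral theorem, $\Lambda$ is continuous, decreasing and convex on $[0,+\infty)$, and smooth on $(0,+\infty)$.

\medskip
Step 1. We treat one short time interval.

Let $0<4h\leq s_0\leq1$ and $J\triangleq[s_0-3h,s_0+3h]$. Suppose that
\begin{equation}\label{hyp}
|\Lambda'|\leq P\ \mbox{on}\ J,\qquad P\geq h^{-2},\qquad\Lambda(s_0)\geq2Ph.
\end{equation}
We claim that
\begin{equation}\label{win}
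\Capa\big(E\cap\{|s-s_0|\leq h\},D\big)\leq\frac{C\kappa}{\Lambda(s_0)},\quad\mbox{where}\ \kappa\triangleq\sqrt P+h\int_J\Lambda''.
\end{equation}
Let $\Lambda_0$ be the affine function tangent to $\Lambda$ at $s_0$, so that $0\leq\Lambda-\Lambda_0\leq3\kappa$ on $J$. The function
\[
V(x,s)\triangleq T\ln|\varphi(x,s)|-\Lambda_0(\re s)
\]
is psh on $\mathbb B\times\{|s-s_0|<2h\}\subseteq D$. Put $\eta\triangleq P^{-1/2}\leq h$. Apply (\ref{up}) with $g=\varphi(\cdot,\re s-\eta)$, and (\ref{low}) with $g=\varphi(\cdot,s_0-\eta)$, both for $t=T\eta$. This gives
\[
V\leq\frac C\eta+P\eta+3\kappa\leq C_0\kappa,\qquad\max_BV(\cdot,s_0)\geq-\frac C\eta-CP\eta\geq-C_0\kappa.
\]
On $E\cap\{|s-s_0|\leq h\}$ we have $V\leq-\Lambda(s_0)+Ph\leq-\Lambda(s_0)/2$. After the change of variable $s\mapsto(s-s_0)/h$, we apply (P3) to $V/(C_0\kappa)-1$ on $D_1$, with $K=B\times[-1,1]$. Together with (P2), this yields (\ref{win}).

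\medskip
Step 2. We decompose $(0,1]$ according to the size of $\Lambda$.

Set $X_k\triangleq\ell^{(9/8)^k}$ for $k\geq0$. The intervals $I_k\triangleq\{s\in(0,1]:X_k\leq\Lambda(s)<X_{k+1}\}$ cover $(0,1]$. Fix a nonempty $I_k$, let $b$ be its left endpoint, and put
\[
X\triangleq X_k,\qquad\delta\triangleq X^{-1/8},\qquad h\triangleq X^{-5/16},\qquad P\triangleq2X^{5/4}.
\]
By (P3) for $\ln(|s-b|/3)$ on $D_1$, with $K=B\times[0,1]$, the part of $E$ where $b\leq s\leq b+\delta$ has capacity at most $C/\ln X$.

Suppose that $I'\triangleq I_k\cap[b+\delta,1]$ is not empty. Then $\Lambda(b)\leq X^{9/8}$ and $\Lambda(b+\delta/2)>0$, so convexity gives $|\Lambda'|\leq P$ on $[b+\delta/2,+\infty)$. Choose a maximal $h$-separated set of points in $I'$. It has at most $2/h$ elements, and the corresponding intervals $J$ cover each point at most seven times. If $\ell_*$ is large, then $6h\leq\delta$ and $2Ph\leq X$, so (\ref{hyp}) holds at each chosen point. The integrals $\int_J\Lambda''$ add up to at most $7P$. By (\ref{win}), the part of $E$ where $s\in I'$ has capacity at most
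\[
\frac CX\Big(\frac{\sqrt P}{h}+hP\Big)\leq CX^{-1/16}\leq\frac{C}{\ln X}.
\]
Summing over $k$, we get $\Capa(E,D)\leq C\sum_k(8/9)^k/\ln\ell$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $Z$ be the exceptional set of Proposition~\ref{P1} and let $a\notin Z$. Then $\sigma\triangleq1-\sigma_a/L$ also has (NP), and $0<\sigma<1$ on $\omega$. For Borel sets $E\subseteq B\times(0,1)$, define
\[
\nu(E)\triangleq|\{x\in\omega\cap B:(x,\sigma(x))\in E\}|.
\]
The total mass of $\nu$ is $\nu_0\triangleq|\omega\cap B|>0$.

There is $\eta>0$ such that $\Capa(E,D)\leq\eta$ implies $\nu(E)\leq\nu_0/2$. Otherwise we could find sets $E_n$ with $\Capa(E_n,D)\leq2^{-n}$ and $\nu(E_n)>\nu_0/2$. By (P2), $\limsup_nE_n$ would be a pluripolar set of positive $\nu$-measure, contrary to (NP).

Fix $\ell\geq\ell_*$ so large that the bound in Proposition~\ref{P2} is at most $\eta$, and take $T=\ve L$ there. Writing $(\mathcal Of)(x)\triangleq(e^{\ve(L-\sigma_a(x))\Delta}f)(x)$, we obtain
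\[
\|\mathcal Of\|_{L^1(\omega)}\geq\frac{\nu_0}{2}\,e^{-\ell/(\ve L)}\|e^{\ve L\Delta}f\|\quad\mbox{for all}\ f\in L^2(\Omega).
\]
Hence $\mathcal Of\mapsto-\langle y_0,e^{(\tau+\ve L)\Delta}f\rangle$ is a well defined linear functional on a subspace of $L^1(\omega)$, with norm at most $e^{C/\ve}\|y_0\|$. By the Hahn--Banach theorem, it is represented by some $u\in L^\infty(\omega)$ with the same bound. Extend $u$ by zero. Then (\ref{sol}) gives $y^{\tau+\ve\sigma_a}(\tau+\ve L;y_0,u)=0$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{s3}

We need a simple continuity property.

\begin{Lemma}\label{L4}
Suppose that $T_n\to T$, that $u_n\to u$ weakly in $L^2(\Omega)$, and that timings $\theta_n<T_n$ converge pointwise on $\omega$ to a timing $\theta<T$. Then $y^{\theta_n}(T_n;y_0,u_n)\to y^\theta(T;y_0,u)$ weakly in $L^2(\Omega)$.
\end{Lemma}

\begin{proof}
For each $f$, the functions $x\mapsto(e^{(T_n-\theta_n(x))\Delta}f)(x)$ converge pointwise on $\omega$. By (\ref{max}) and dominated convergence, they converge in $L^2(\omega)$. So we can pass to the limit in (\ref{sol}).
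\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $C$ be the constant of Theorem~\ref{T1} and take $\ve=2C/\ln M$. For large $M$ we have $\ve\leq1$, and the control of that theorem satisfies $\|u\|\leq|\Omega|^{1/2}M^{1/2}\|y_0\|\leq M$. This proves the upper bound.

The function $e^{\tau\Delta}y_0$ is real analytic in $\Omega$ and not identically zero. So there is $f\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\langle y_0,e^{\tau\Delta}f\rangle=2$. Choose $\ve_0>0$ such that $\langle y_0,e^{T\Delta}f\rangle\geq1$ for $T\in[\tau,\tau+\ve_0]$. Since the support of $f$ is at a positive distance from $\omega$, the Gaussian bound gives $|e^{s\Delta}f|\leq Ce^{-c/s}$ on $\omega$ for all $s>0$. If $u\in\mathcal U_M$ reaches zero at a time $T\in(\tau,\tau+\ve_0]$, then (\ref{sol}) yields
\[
1\leq CMe^{-c/(T-\tau)}.
\]
This proves the lower bound for large $M$, with a constant independent of $\sigma$.

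In particular $t^*(M)>\tau$. Take admissible times $T_n\to t^*(M)$ and corresponding controls $u_n\in\mathcal U_M$. By Lemma~\ref{L4}, any weak limit point of $\{u_n\}$ is an optimal control.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{s4}

The theorem follows from the fact that the graph of every sweep is close to a piece of a nodal set. Note that $e^{t\Delta}f$ is defined for all real $t$ when $f$ is a finite sum of eigenfunctions.

\begin{Proposition}\label{P3}
Let $K\subseteq\Omega$ be compact, and let $\psi\in C^\infty(\R^d)$ satisfy $\nabla\psi\neq0$ on $K$. Let $k\geq1$ be an integer, $T>0$ and $y_0\neq0$. Then there are $\eta\in C_c^\infty(\R^d)$, with arbitrarily small $C^k$ norm, and a finite sum $f$ of Dirichlet eigenfunctions such that
\[
\big(e^{(\psi(x)+\eta(x))\Delta}f\big)(x)=0\ \ \mbox{for all}\ x\in K,\qquad\langle y_0,e^{T\Delta}f\rangle\neq0.
\]
\end{Proposition}

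The solution will oscillate across the moving hypersurface $\{\psi=t\}$ with a large frequency $\mu(t)$. A rapid decrease of $\mu$ confines it to a thin Gaussian layer around the hypersurface, away from $\partial\Omega$. The same monotonicity allows us to remove the error.

\begin{proof}
Choose open sets $K\subseteq V\Subset U\Subset\Omega$ with $\nabla\psi\neq0$ on $\overline U$, and a real $\chi\in C_c^\infty(U)$ equal to $1$ on $\overline V$. Let $I=[t_1,t_2]$ contain $\psi(\overline U)$ in its interior. Fix the integers
\[
\beta\triangleq k(2k+2)+5,\quad q\triangleq\beta+2k+2,\quad l\triangleq k+1+d,\quad J\triangleq q+4l+2.
\]

Step 1. We introduce normal coordinates.

Let $\mathbf n\triangleq\nabla\psi/|\nabla\psi|$. The map $(p,r)\mapsto(p+r\mathbf n(p),\psi(p))$ is injective on $\overline U\times\{0\}$, and its differential is invertible there. So, for small $r_0$, it is a diffeomorphism of $U\times(-r_0,r_0)$ onto an open set $\mathcal N\subseteq\Omega\times I$. We regard $p$ and $r$ as functions of $(x,t)\in\mathcal N$. For fixed $t$ we have $\mathbf n\cdot dp=0$ and $\mathbf n\cdot d\mathbf n=0$, whence $\nabla r=\mathbf n(p)$. Thus $|\nabla r|=1$, and $\nabla r\cdot\nabla$ is the derivative $\partial_r$ at fixed $p$. The set $\{r=0\}$ is the graph of $\psi$ over $U$, and $\partial_tr=-1/|\nabla\psi|$ on it.

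\medskip
Step 2. We construct an approximate solution.

Let $A\triangleq16J/r_0^2$. For a large parameter $\varkappa$, set
\[
\mu(t)\triangleq\exp(\varkappa e^{-At}),\qquad\gamma\triangleq-\mu'/\mu=A\ln\mu,\qquad G\triangleq e^{-\gamma r^2/4}.
\]
Then $\gamma'=-A\gamma$, and $\min_I\mu\to+\infty$ as $\varkappa\to+\infty$. Moreover, $G\leq\mu^{-J}$ for $|r|\geq r_0/2$. Constants below do not depend on $\varkappa$, and all estimates are pointwise in $t$, with $\mu=\mu(t)$.

Let $\mathcal P\triangleq\partial_t-\Delta-\mu^2$. For a smooth function $b$ on $\mathcal N$, a direct computation gives
\begin{equation}\label{wkb}
\mathcal P(e^{i\mu r}Gb)=e^{i\mu r}G\,(\mathcal Rb-i\mu\mathcal Tb),
\end{equation}
where
\[
\mathcal Tb\triangleq2\partial_rb+(\Delta r-\partial_tr)b,\qquad\mathcal Rb\triangleq G^{-1}(\partial_t-\Delta)(Gb).
\]
Here the term $i\mu'rGb$ has cancelled against $-2i\mu(\partial_rG)b$. Define $b_0,\dots,b_J$ by the linear ordinary differential equations in $r$
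\[
\mathcal Tb_0=0,\quad b_0|_{r=0}=\chi(p);\qquad i\mu\mathcal Tb_{j+1}=\mathcal Rb_j,\quad b_{j+1}|_{r=0}=0.
\]
The operator $\mathcal T$ commutes with multiplication by functions of $t$, and the coefficients of $\mathcal R$ are polynomials in $\gamma$. By induction, $\mu^jb_j$ is a polynomial in $\gamma$, of degree zero if $j=0$. Its coefficients are smooth on $\mathcal N$, are independent of $\varkappa$, and vanish for $p\notin\operatorname{supp}\chi$.

Take a real $\zeta\in C_c^\infty(-r_0,r_0)$ equal to $1$ on $[-r_0/2,r_0/2]$, and set
\[
v\triangleq\zeta(r)\im\Big(e^{i\mu r}G\sum_{j=0}^Jb_j\Big)\in C_c^\infty(\mathcal N),\qquad g\triangleq\mathcal Pv.
\]
By (\ref{wkb}), $g$ is the sum of $\zeta\im(e^{i\mu r}G\,\mathcal Rb_J)$ and of a first order commutator term supported where $G\leq\mu^{-J}$. Each derivative in $(x,t)$ costs at most a factor $C\mu\gamma$, and any fixed power of $\gamma$ is $O(\mu)$. Hence
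\begin{equation}\label{vg}
|\partial^\alpha v|\leq C_\alpha\mu^{2|\alpha|},\qquad|\partial^\alpha g|\leq C_\alpha\mu^{2|\alpha|+2-J}.
\end{equation}
Furthermore,
\begin{equation}\label{on}
v=0\quad\mbox{and}\quad\partial_tv=-\frac{\mu\chi}{|\nabla\psi|}+O(1)\quad\mbox{on}\ \{r=0\}.
\end{equation}

Step 3. We solve $\mathcal Pw=g$ with the Dirichlet condition and with $w$ small.

Let $\{e_j\}$ be a real orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j$, and let $g_j(t)\triangleq\langle g(t),e_j\rangle$. For large $\varkappa$, the function $\Theta\triangleq\mu^2-q\gamma$ is decreasing on $I$. So there is $s_j\in I$ with $\Theta\geq\lambda_j$ on $[t_1,s_j)$ and $\Theta\leq\lambda_j$ on $(s_j,t_2]$. Let $w_j$ solve $w_j'+(\lambda_j-\mu^2)w_j=g_j$ with $w_j(s_j)=0$. Then
\[
\mu(t)^qw_j(t)=\int_{s_j}^t\exp\Big(\int_s^t(\Theta-\lambda_j)\Big)\mu(s)^qg_j(s)\,ds.
\]
The exponent is nonpositive on both sides of $s_j$. Therefore $\mu(t)^q|w_j(t)|\leq\int_I\mu^q|g_j|$.

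Since $g$ is smooth and compactly supported, $w\triangleq\sum_jw_je_j$ is smooth in $t\in I$, with values in the domain of every power of the Dirichlet Laplacian, and $\mathcal Pw=g$. By Minkowski's inequality and (\ref{vg}),
\[
\|\Delta^lw(t)\|\leq\mu(t)^{-q}\int_I\mu^q\|\Delta^lg\|\leq C\mu(t)^{-q}.
\]
The equation $\partial_tw=\Delta w+\mu^2w+g$ now gives $\|\Delta^{l-j}\partial_t^jw\|\leq C\mu^{2j-q}$ for $j\leq k+1$, by induction on $j$. Interior elliptic regularity and the Sobolev embedding yield
\begin{equation}\label{w}
|\partial^\alpha w|\leq C\mu^{-\beta}\quad\mbox{on}\ \overline V\times I\quad\mbox{for}\ |\alpha|\leq k+1.
\end{equation}
By construction,
\[
\varphi\triangleq\exp\Big(-\int_{t_1}^t\mu^2\Big)(v-w)
\]
is an exact solution of the Dirichlet heat equation on $\Omega\times I$.

\medskip
Step 4. We locate a nodal graph of $\varphi$.

For $x\in\overline V$, put $\mu_x\triangleq\mu(\psi(x))$ and $\Psi(x,s)\triangleq(v-w)(x,\psi(x)+s)$, where $|s|\leq\mu_x^{-4}$. For large $\varkappa$ we have $\mu_x/2\leq\mu(\psi(x)+s)\leq2\mu_x$ in this range. By (\ref{vg}) and (\ref{w}), the derivatives of $\Psi$ of order at most $k+1$ are bounded by $C\mu_x^{2k+2}$, and $|\partial_s^2\Psi|\leq C\mu_x^4$. With (\ref{on}) and (\ref{w}), we get
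\[
\partial_s\Psi\leq-c\mu_x+C\leq-1,\qquad|\partial_x^\alpha\Psi(x,0)|\leq C\mu_x^{-\beta}\quad\mbox{for}\ |\alpha|\leq k.
\]
As $\beta>4$, the function $\Psi(x,\cdot)$ has exactly one zero $\eta_0(x)$ in this range. It satisfies $|\eta_0(x)|\leq C\mu_x^{-\beta}$, and it is smooth by the implicit function theorem. It follows that $|(\partial^\alpha_x\Psi)(x,\eta_0(x))|\leq C\mu_x^{2k+2-\beta}$ for $|\alpha|\leq k$.

Now differentiate the identity $\Psi(x,\eta_0(x))=0$. For $1\leq|\alpha|\leq k$, this expresses $-\partial_s\Psi\,\partial^\alpha\eta_0$ as $\partial_x^\alpha\Psi$ plus finitely many terms. Each term is a derivative of $\Psi$ of order at most $k$, multiplied by a nonempty product of derivatives of $\eta_0$ of order less than $|\alpha|$. By induction,
\[
|\partial^\alpha\eta_0(x)|\leq C\mu_x^{(2k+2)|\alpha|-\beta}\leq C\mu_x^{-5}\quad\mbox{for}\ |\alpha|\leq k.
\]
So $\|\eta_0\|_{C^k(\overline V)}\to0$ as $\varkappa\to+\infty$.

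\medskip
Step 5. We pass to a finite sum of eigenfunctions.

Fix a large $\varkappa$. On the space of finite sums of eigenfunctions, the linear functional $f_1\mapsto\langle y_0,e^{(T-t_1)\Delta}f_1\rangle$ is not zero. So $\varphi(t_1)$ is a limit in $L^2(\Omega)$ of finite sums $f_1$ on which this functional does not vanish. The solutions $e^{(t-t_1)\Delta}f_1$ converge to $\varphi$, with all derivatives, locally uniformly in $\Omega\times(t_1,t_2)$. On the graph of $\psi+\eta_0$ over $\overline V$ we have $\varphi=0$ and $\partial_t\varphi\neq0$. By the implicit function theorem, $e^{(t-t_1)\Delta}f_1$ eventually vanishes on the graph of a smooth function $\psi+\eta_1$, and $\eta_1\to\eta_0$ in $C^k(\overline V)$. Take $f=e^{-t_1\Delta}f_1$, and let $\eta$ be the product of $\eta_1$ with a fixed function in $C_c^\infty(V)$ equal to $1$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
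Since $\mathcal S^\infty$ is dense in $\mathcal S^k$, it suffices for $(a)$ to approximate a given $\theta\in\mathcal S^\infty$ up to any finite order. Apply Proposition~\ref{P3} with $K=\overline\omega$ and $\psi=T-\theta$. For small $\eta$, the function $\theta-\eta$ is a sweep, and (\ref{sol}) gives
\[
\langle y^{\theta-\eta}(T;y_0,u),f\rangle=\langle y_0,e^{T\Delta}f\rangle\neq0\quad\mbox{for all}\ u\in L^2(\Omega).
\]
This proves $(a)$.

For $M\in\mathbb N$, let $\mathcal F_M$ be the set of $\theta\in\mathcal S^k$ such that $y^\theta(T;y_0,u)=0$ for some $u\in\mathcal U_M$. It is closed in $\mathcal S^k$, by Lemma~\ref{L4} and the weak compactness of $\mathcal U_M$. So the set in $(b)$, which is the complement of $\bigcup_M\mathcal F_M$, is a $G_\delta$ set. It is dense by $(a)$.
\end{proof}

\begin{Remark}\label{R1}
The set $Z$ in Theorem~\ref{T1} may have to be uncountable. Let $\mathcal G\subseteq\mathcal S^\infty$ be the set in Theorem~\ref{T3}$(b)$, with $T=1$. Choose a nonempty open set $\mathcal V\subseteq\mathcal S^\infty$ and $a_0>0$ such that $\theta+aW\in\mathcal S^\infty$ for $\theta\in\mathcal V$ and $|a|<a_0$. By Baire's theorem, some $\theta\in\mathcal V$ satisfies $\theta+aW\in\mathcal G$ for all rational $a\in(-a_0,a_0)$. The set of $a$ in this interval with $\theta+aW\in\mathcal G$ is then a dense $G_\delta$ set. For $\sigma_0=\chi_\omega\theta$, it must be contained in $Z$.
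\end{Remark}

\begin{Remark}\label{R2}
The absence of critical points cannot be dropped from Theorem~\ref{T3}. Suppose that a smooth timing $\theta<T$ has a nondegenerate local maximum at an interior point $x_*$ of $\omega$. This is an open condition in $C^2$. Then every state can be steered to zero at time $T$, for an elementary reason: the graph encloses an open region (compare \cite{K2}).

Indeed, let $\psi=T-\theta$, $t_0=\psi(x_*)$ and $\varphi(\cdot,t)=e^{t\Delta}f$. For $t$ slightly larger than $t_0$, let $D_t$ be the component of $\{\psi<t\}$ containing $x_*$. On $D_t$ we have $\Delta\psi\geq0$ and $c(\psi-t_0)\leq|\nabla\psi|^2\leq C(\psi-t_0)$. Put $\rho=(\psi-t_0)/(t-t_0)$ and $\phi=1-\rho^n$, with an integer $n\geq1+1/c$. Then $\phi=0$ on $\partial D_t$, and
\[
(t-t_0)(\partial_t+\Delta)\phi\leq n\rho^{n-1}\big(\rho-c(n-1)\big)\leq0\quad\mbox{in}\ D_t.
\]
Green's formula gives $\frac{d}{dt}\int_{D_t}\varphi^2\phi\leq\int_{\partial D_t}\varphi^2|\nabla\phi|$. Since $|\nabla\phi||\nabla\psi|\leq Cn$ on $\partial D_t$, the coarea formula yields
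\[
\int_{D_t}\varphi^2\phi\,dx\leq C\int_\omega\varphi(x,\psi(x))^2\,dx.
\]
The right side thus controls $\varphi$ in $L^2$ of an open subset of $\Omega\times(0,T)$. The classical observability inequality \cite{FI} and duality finish the argument.
\end{Remark}

\end{document}
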